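# Limits of Logarithmic Replication in Expected Improvement for Continuous Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic kriging (SK) weights each batch mean by the inverse of its own sample variance. For normal noise, Wang, Xia, Wang and Ng (2026) proved that an expected improvement (EI) procedure built on this predictor has polynomially small simple regret with $b=\Theta(\log T)$ replications per design, where $T$ is the simulation budget. We determine how far normality can be relaxed. Among light-tailed location–scale noise models, their rates hold *if and only if the noise is symmetric*. Suppose that the first nonzero odd moment $m_{2p+1}$ of the standardized noise has order $2p+1$. There are then instances on which the SK confidence band covers $-f$ instead of the objective $f$, under every sampling rule. For a smooth noise scale $s$ and an inactive variance floor, the worst-case regret is $(1+o(1))\,|m_{2p+1}|(\max s-\min s)\,b^{-p}$ whenever this quantity dominates the normal-noise rate. A fixed objective with a nondegenerate minimizer generically has regret of exact order $b^{-2p}$. Logarithmic replication therefore gives only logarithmic convergence, even for an $M/M/1$ queue. With skewed noise and a squared-exponential kernel, the rate $\widetilde O(T^{-1/2})$ requires $\sqrt T$ replications up to logarithmic factors. The proofs rest on a self-normalized inequality with asymptotically the normal-noise constant, valid for weights that depend on the responses. It also shows that leave-one-out weights remove the loss.

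## 1 Introduction

Simulation optimization spends a finite budget of random experiments to select one design for a real system. The variability of these experiments is usually unknown and changes with the design. SK (Ankenman et al. 2010) handles this by replicating each selected design and inserting the sample variances into a Gaussian process model. The replication size must then balance variance estimation against spatial search.

Wang et al. (2026) recently gave a finite-budget answer for EI. They derive a confidence band for the SK predictor, turn it into a simple-regret certificate, and optimize that certificate. Their procedure, CertEI, uses $\Theta(\log T)$ replications. Its regret is $\widetilde O(T^{-1/2})$ for the squared-exponential (SE) kernel and $\widetilde O(T^{-(2\nu-d)/(2(2\nu+d))})$ for Matérn kernels with $\nu>d/2$.

The analysis assumes normal noise and uses the independence of the sample mean and sample variance, a property that characterizes the normal law (Lukacs 1942). Queueing models, which motivate the heteroscedastic setting, typically have skewed outputs. One might expect the central limit theorem to make this harmless as $b\to\infty$. However, under right-skewed noise a batch with a small mean tends to have a small variance, and hence a large weight. The resulting bias decreases with the batch size but not with the number of batches. Logarithmic replication leaves it far larger than the intended regret.

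We make four contributions. First, we identify the function that SK estimates and find the leading term of its bias for every asymmetric noise law in our model. Second, we show that the band of Wang et al. (2026), with its coefficient unchanged, covers this biased function when the noise scale is smooth. Keeping the coefficient is essential, because a wider band would describe a different algorithm. Third, we prove matching lower and upper regret bounds with exact leading constants. These yield the symmetry criterion and the necessary and sufficient order of replication. Fourth, we show that a change of weights restores the polynomial rates for every noise law considered. These results do not contradict the normal-noise theorems; they show where extensions of them must stop.

Sections 2 and 3 give the literature and the setting. Section 4 studies the SK predictor, and Section 5 transfers its confidence bound to EI. Section 6 contains the lower bounds, Section 7 treats a queueing example, and Section 8 summarizes. Proofs are collected in the Appendix.

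## 2 Related Works

### 2.1 Weights estimated from replications

The source of the bias is classical. For linear regression with a small number of replicates, Carroll and Cline (1988) showed that weighted least squares with estimated weights is generally inconsistent under asymmetric errors. Theirs is the closest earlier negative result. Altonji and Segal (1996) studied the same correlation in minimum-distance estimation and removed it by sample splitting. For SK, Ankenman et al. (2010) used normality to show that estimating the variances introduces no bias. To our knowledge, the symmetry criterion for sequential optimization, the regret constants and the replication thresholds below are new.

### 2.2 Confidence bounds and lower bounds in GP bandits

The band of Wang et al. (2026) relies on the weighted self-normalized inequality of Kirschner and Krause (2018). Recent work treats wider noise classes (Martinez-Taboada et al. 2025, Teutsch et al. 2026). We know of no such bound for weights computed from the non-normal responses that they multiply.

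Our proof starts from the one-step recursion used by Dani et al. (2008) and Zhou et al. (2021), and combines it with the maximal inequality of Dubins and Savage (1965). We bound deterministic bias in the way that is standard for misspecified kernel bandits (Bogunovic and Krause 2021).

The minimax lower bounds of Cai and Scarlett (2021) give polynomially small simple regret. Wang and Zhang (2023) prove an algorithm-specific lower bound on the cumulative regret of GP-UCB, caused by excessive exploration. The loss studied here comes from the surrogate and rules out every polynomial rate.

## 3 Preliminaries

### 3.1 Objective and noise

We minimize $f$ over $\mathcal X$ and write $f^\star=\min f$.

**Assumption 3.1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty and compact. The kernel $k$ is continuous, with $0<k_{\min}\le k(x,x)\le1$. The objective belongs to its reproducing kernel Hilbert space $\mathcal H$, and $\|f\|_{\mathcal H}\le B_f$ for a given $B_f>0$.

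**Assumption 3.2.** A replication at $x$ returns $f(x)+s(x)Z$, using a fresh independent copy of $Z$. Here $\mathbb EZ=0$, $\mathbb EZ^2=1$, and $\mathbb Ee^{t|Z|}<\infty$ for some $t>0$. The scale $s$ is positive and measurable, and
$$0<v_0<v_\star\le s^2(x)\le V_\star,$$
where $v_0$ is the variance floor of the algorithm.

The algorithm knows neither $s$ nor the law of $Z$. The condition $v_0<v_\star$ says that the floor is a numerical safeguard below the true noise level. Let $m_j=\mathbb EZ^j$ and define the *order of asymmetry*
$$p=\inf\{j\ge1:m_{2j+1}\ne0\}.$$
The moments determine the law of $Z$, so $p=\infty$ exactly when $Z$ is symmetric. Nonzero skewness means $p=1$.

Every finite $p$ occurs arbitrarily close to the normal law. To see this, add a small multiple of the Legendre polynomial of degree $2p+1$, restricted to $[-1,1]$, to the normal density. This preserves the first $2p$ moments and changes the next one.

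### 3.2 Stochastic kriging and information gain

The budget is divided into $N=\lfloor T/b\rfloor$ batches of size $b=b_T$. A *sampling rule* is any measurable, possibly randomized, way of choosing $x_q$ from the earlier batches. Batch $q$ has sample mean $\bar Y_q$, sample variance $S_q^2$, and weight $W_q=b/\max\{v_0,S_q^2\}$. The SK predictor and its variance are
$$\mu_n(x)=k_n(x)^\top(K_n+R_n)^{-1}\bar Y_{1:n},\qquad
\sigma_n^2(x)=k(x,x)-k_n(x)^\top(K_n+R_n)^{-1}k_n(x),$$
where $K_n=(k(x_i,x_j))_{i,j\le n}$, $k_n(x)=(k(x,x_i))_{i\le n}$ and $R_n=\operatorname{diag}(1/W_1,\dots,1/W_n)$.

Let $\gamma_n$ be the supremum of $\frac12\log\det(I+bK_n/v_0)$ over all designs of $n$ points, with $\gamma_0=0$. Let $\bar\gamma_T$ be any upper bound on the usual maximum information gain of $T$ observations with noise variance $v_0$. Considering repeated design points gives
$$\gamma_n\le\bar\gamma_T\quad(n\le N),\qquad \bar\gamma_T\ge\tfrac12\log(1+Tk_{\min}/v_0).\tag{1}$$
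One can take $\bar\gamma_T$ polylogarithmic for the SE kernel and $\widetilde O(T^{d/(2\nu+d)})$ for Matérn kernels (Vakili et al. 2021). Up to logarithmic factors, the rates of Wang et al. (2026) equal
$$\varepsilon_T=\bar\gamma_T/\sqrt T .$$

**Assumption 3.3.** For a fixed $\rho>0$, the replication size satisfies $\rho\log T\le b\le T/(8\bar\gamma_T)$.

For large $T$, this gives $Nb\ge T/2$ and $N\ge4\bar\gamma_T$. In particular, both $b$ and $N$ tend to infinity.

### 3.3 The generic EI procedure

Let $\tau(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Given coefficients $c_0,\dots,c_{N-1}$ and $d_T$, the generic procedure of Wang et al. (2026) uses
$$\xi_n=\min_{x\in\mathcal X}\{\mu_n(x)-c_n\sigma_n(x)\},\qquad
x_{n+1}\in\arg\max_{x\in\mathcal X}\ \sigma_n(x)\,\tau\!\Big(\frac{\xi_n-\mu_n(x)}{\sigma_n(x)}\Big).$$
It returns a sampled point $\hat x_T$ that minimizes $\mu_N+d_T\sigma_N$. Ties are resolved by any measurable rule.

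For a fixed $\delta\in(0,1)$, CertEI is the choice $c_n=\Lambda_n$ and $d_T=\Lambda_N$, where
$$\Lambda_n=B_f+\sqrt{2\kappa_T\big(\gamma_n+\log(2/\delta)\big)},\qquad
\kappa_T=\max\Big\{1,\frac{b-1}{\chi^2_{b-1,\,\delta/(4N)}}\Big\}.$$
The denominator is the lower $\delta/(4N)$-quantile of the $\chi^2_{b-1}$ law.

Assumptions 3.1–3.3 hold throughout. Positive constants $c,C$ may depend on $\delta$, the law of $Z$ and the constants in these assumptions. In Section 6 they may also depend on a fixed scale function $s_0$. They do not depend on $T$, $f$ or the sampling rule. *With high probability* means with probability at least $1-C/\log b$ for all sufficiently large $T$. This probability tends to one, so it eventually exceeds $1-\delta$.

## 4 The SK Predictor without Normality

### 4.1 The effective objective

Let $\bar Z$ and $S^2$ be the sample mean and variance of $b$ copies of $Z$. Put $u_1=v_0/V_\star$ and $u_2=v_0/v_\star<1$. For $u\in[u_1,u_2]$, define
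$$w_u(t)=\frac1{\max\{u,t\}},\qquad F_b(u)=\frac{\mathbb E[\bar Z\,w_u(S^2)]}{\mathbb E[w_u(S^2)]}.$$
The *effective objective* is
$$f_b(x)=f(x)+s(x)\,F_b\big(v_0/s^2(x)\big).$$
It is chosen so that the weighted residual $W_q(\bar Y_q-f_b(x_q))$ has conditional mean zero. Let $\pi_b=\mathbb P(S^2<u_2)$, which bounds the probability that the floor is used in a given batch.

**Lemma 4.1.**

(a) If $p=\infty$, then $F_b\equiv0$.

(b) If $p<\infty$, then $b^pF_b(u)\to(-1)^pm_{2p+1}$ as $b\to\infty$, uniformly on $[u_1,u_2]$.

(c) We have $|F_b(u)-F_b(u_2)|\le C\sqrt{\pi_b}$ and $\pi_b\le\vartheta^{\lfloor b/2\rfloor}$, where $\vartheta<1$ depends only on $u_2$ and the law of $Z$. If $Z$ has no atoms, then $\vartheta\to0$ as $u_2\to0$.

For skewed noise, $f_b\approx f-m_3s/b$. When costs have a long right tail, SK therefore favors the more variable designs.

### 4.2 Confidence bound around the effective objective

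**Theorem 4.2.** There is a constant $K$ such that, with $\theta=1+K/\sqrt b$, the following statements hold jointly with high probability under any sampling rule.

(a) For all $g\in\mathcal H$, $x\in\mathcal X$ and $0\le n\le N$,
$$|g(x)-\mu_n(x)|\le\Big(\|g\|_{\mathcal H}+\sqrt{nb/v_0}\,\max_{q\le n}|f_b(x_q)-g(x_q)|+\sqrt{2\theta\gamma_n}\Big)\sigma_n(x).$$

(b) At least $N/2$ batches satisfy $W_q\ge b/(2V_\star)$.

The factor $\theta$ tends to one whatever the shape of the noise. It is eventually smaller than the chi-squared correction $\kappa_T$, which gives the next result.

**Corollary 4.3.** We have $\Lambda_N\le C\sqrt{\bar\gamma_T}$. Suppose that $g=g_T\in\mathcal H$ satisfies, for a fixed $C'$,
$$\|g\|_{\mathcal H}+\sqrt{T/v_0}\,\|f_b-g\|_\infty\le B_f+C'/\sqrt b.\tag{2}$$
Then, under any sampling rule and with high probability, $|g-\mu_n|\le\Lambda_n\sigma_n$ on $\mathcal X$ for all $n\le N$.

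To cover the true objective, the band must be widened by the following amount.

**Theorem 4.4.** Let $p<\infty$. Under any sampling rule and with high probability,
$$|f-\mu_n|\le\big(\Lambda_n+C\sqrt{nb}\,b^{-p}\big)\sigma_n\quad\text{on }\mathcal X\text{ for all }n\le N.\tag{3}$$
Conversely, if every batch is taken at one point $x_0$, then with high probability
$$|f(x_0)-\mu_N(x_0)|\ge\big(c\sqrt T\,b^{-p}-C\sqrt{\bar\gamma_T}\big)\sigma_N(x_0).$$

Thus a confidence coefficient of order $\sqrt{\bar\gamma_T}$ can be valid for all sampling rules if and only if $b=\Omega\big((T/\bar\gamma_T)^{1/(2p)}\big)$.

## 5 A Simple-Regret Certificate for the Covered Function

An optimistic search followed by a conservative recommendation minimizes whichever function the band covers.

**Lemma 5.1.** Let $T$ be large, and suppose that the event in Theorem 4.2(b) occurs. Let $g\in\mathcal H$ satisfy $|g-\mu_n|\le\lambda_n\sigma_n$ on $\mathcal X$ for all $n\le N$. If $\lambda_n\le c_n\le L$ for $n<N$ and $\lambda_N\le d_T\le L$, then
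$$g(\hat x_T)-\min g\le C\big(\varepsilon_T+L\sqrt{\bar\gamma_T/T}\big).$$

The proof follows Section 5 of Wang et al. (2026). We replace their variance sum by a counting argument of the kind used by Iwazaki and Takeno (2025), so that large $b$ carries no penalty.

Together with Corollary 4.3, the lemma shows that CertEI satisfies, with high probability,
$$g(\hat x_T)-\min g\le C\varepsilon_T\qquad\text{for any }g\text{ satisfying (2)}.\tag{4}$$
For symmetric noise, Lemma 4.1(a) allows $g=f$.

**Corollary 5.2.** If $Z$ is symmetric, then for all $f$ and $s$, CertEI satisfies $f(\hat x_T)-f^\star\le C\varepsilon_T$ with high probability.

## 6 Lower Bounds and Replication Thresholds

In Sections 6.1 and 6.2, let $p<\infty$. Fix a nonconstant positive function $s_0\in\mathcal H$ with $v_\star<s_0^2<V_\star$. For SE and Matérn kernels on a domain with at least two points, a multiple of $k(\cdot,x_0)$ qualifies for suitable $v_\star$ and $V_\star$. Define
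$$a_T=(-1)^pm_{2p+1}b^{-p},\qquad \Delta_T=|a_T|\,(\max s_0-\min s_0).$$

### 6.1 An instance that reverses the objective

For any sampling rule, the band supplies the observable certificate
$$U_T(x)=\min_{n\le N}\{\mu_n(x)+\Lambda_n\sigma_n(x)\}-\max_{n\le N}\min_{z\in\mathcal X}\{\mu_n(z)-\Lambda_n\sigma_n(z)\}.$$
Under normal noise, $U_T(x)$ bounds $f(x)-f^\star$ for all $x$ with probability at least $1-\delta$.

**Theorem 6.1.** Let $f=-a_Ts_0/2$, whose range has length $\Delta_T/2$. For large $T$, there are scale functions $s_T$ satisfying Assumption 3.2, with $\|s_T-s_0\|_\infty\to0$, for which $f_b=-f$. On this instance, the following statements hold with high probability.

(a) Under any sampling rule, the band covers $-f$, and
$$f(x)-f^\star\ge\Delta_T/2-U_T(x)\qquad\text{for all }x\in\mathcal X.$$

(b) Any generic EI procedure with $\Lambda_n\le c_n\le L$ and $\Lambda_N\le d_T\le L$ satisfies
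$$f(\hat x_T)-f^\star\ge\Delta_T/2-C\big(\varepsilon_T+L\sqrt{\bar\gamma_T/T}\big).$$
For CertEI, the lower bound is $\Delta_T/2-C\varepsilon_T$.

Part (a) does not depend on the acquisition function or the recommendation rule. Any design certified to accuracy $o(b^{-p})$ is asymptotically as bad as the worst design in $\mathcal X$.

### 6.2 Exact regret of CertEI

The perturbation of $s_0$ in Theorem 6.1 only compensates for the variance floor. The scale can be held fixed when the floor is inactive, in the sense that
$$\pi_b\le T^{-2}.\tag{5}$$
By Lemma 4.1(c), this holds for large $T$ whenever $\rho$ is sufficiently large. If $Z$ has no atoms, it holds for any given $\rho$ once $v_0/v_\star$ is sufficiently small.

**Theorem 6.2.** Let $s=s_0$, assume (5), and fix $\eta\in(0,1)$. For every $f$ with $\|f\|_{\mathcal H}\le B_f$, CertEI satisfies, with high probability,
$$f(\hat x_T)-f^\star\le(1+\eta)\Delta_T+C\varepsilon_T .$$
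For each large $T$, there is such an $f$ for which, with high probability,
$$f(\hat x_T)-f^\star\ge(1-\eta)\Delta_T-C\varepsilon_T/\eta .$$

Hence the worst-case regret is $(1+o(1))\Delta_T$ whenever $b^p\varepsilon_T\to0$. The hard objective depends on $T$, as is usual in worst-case bounds. A logarithmic rate also occurs on fixed problems.

**Theorem 6.3.** Let $s=s_0$, assume (5), and suppose that $b^{2p}\varepsilon_T\to0$. Fix $f$ with a unique minimizer $x^\star$ in the interior of $\mathcal X$. Suppose that $f$ is twice continuously differentiable near $x^\star$, that $A=\nabla^2f(x^\star)$ is positive definite, and that $s_0$ is differentiable at $x^\star$. Then CertEI satisfies, in probability,
$$b^p(\hat x_T-x^\star)\to(-1)^{p+1}m_{2p+1}A^{-1}\nabla s_0(x^\star),$$
$$b^{2p}\big(f(\hat x_T)-f^\star\big)\to\tfrac12m_{2p+1}^2\,\nabla s_0(x^\star)^\top A^{-1}\nabla s_0(x^\star).$$

The second limit is positive whenever the noise level has a nonzero gradient at the optimum.

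### 6.3 Kernel-specific replication thresholds

**Corollary 6.4.** Suppose that $\varepsilon_T=O(T^{-\alpha})$ for some $\alpha>0$ and that a function $s_0$ as above exists.

(a) With $b=\Theta(\log T)$, CertEI has polynomially small regret with high probability, uniformly over $f$ and $s$, if and only if $Z$ is symmetric. Otherwise its worst-case regret is $\Omega((\log T)^{-p})$.

(b) Let $p<\infty$ and $s=s_0$, and assume (5). CertEI has regret $O(\varepsilon_T)$ with high probability, uniformly over $f$, if and only if $b=\Omega(\varepsilon_T^{-1/p})$.

The choice $b=\lceil\varepsilon_T^{-1/p}\rceil$ satisfies Assumption 3.3 and (5) for large $T$, so the threshold is attained. The following orders omit logarithmic factors.

| Kernel | Rate $\varepsilon_T$ | Smallest $b$ for this rate | Smallest $b$ for a valid coefficient $O(\sqrt{\bar\gamma_T})$ |
|---|---|---|---|
| SE | $T^{-1/2}$ | $T^{1/(2p)}$ | $T^{1/(2p)}$ |
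| Matérn, $\nu>d/2$ | $T^{-\frac{2\nu-d}{2(2\nu+d)}}$ | $T^{\frac{2\nu-d}{2p(2\nu+d)}}$ | $T^{\frac{\nu}{p(2\nu+d)}}$ |

If $s$ is only measurable, one can take the coefficients in (3) as $c_n$ and $d_T$. Lemma 5.1 then gives regret $O(\varepsilon_T+\sqrt{\bar\gamma_T}\,b^{-p})$. For the SE kernel, $T^{1/(2p)}$ replications thus remain sufficient without any smoothness of the scale.

### 6.4 Leave-one-out weights

The loss arises because each response influences its own weight. We remove this dependence by a leave-one-out form of the sample-splitting remedy mentioned in Section 2.1. Let $Y_{q,1},\dots,Y_{q,b}$ be the outputs of batch $q$, and let $S^2_{q,-i}$ be their sample variance with output $i$ omitted. Replace $W_q$ and $\bar Y_q$ by
$$W_q'=\sum_{i=1}^b\frac1{\max\{v_0,S^2_{q,-i}\}},\qquad
\bar Y_q'=\frac1{W_q'}\sum_{i=1}^b\frac{Y_{q,i}}{\max\{v_0,S^2_{q,-i}\}}.$$

**Theorem 6.5.** After this replacement, Theorem 4.2 holds with $f$ in place of $f_b$. Consequently, for every $Z$, $f$ and $s$ satisfying our assumptions, CertEI has regret at most $C\varepsilon_T$ with high probability. This includes $b=\Theta(\log T)$.

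The replacement requires no additional simulation and leaves the three design choices of CertEI unchanged.

## 7 A Queueing Example

Consider an $M/M/1$ queue with arrival rate one and service rate $x\in[3/2,4]$. One replication returns the capacity cost $x$ plus an independently drawn steady-state sojourn time. Hence
$$Y(x)=x+\frac{E}{x-1},\qquad f(x)=x+\frac1{x-1},\qquad s_0(x)=\frac1{x-1},$$
where $E$ is standard exponential. Here $Z=E-1$, $p=1$, $m_3=2$, $x^\star=2$, $A=2$ and $s_0'(2)=-1$.

Use the Matérn-$5/2$ kernel, whose space $\mathcal H$ contains both $f$ and $s_0$. Take $B_f\ge\|f\|_{\mathcal H}$, $b=\lceil\rho\log T\rceil$, and a fixed floor small enough for (5). Theorem 6.3 gives
$$\hat x_T=2-\frac{1+o_{\mathbb P}(1)}{\rho\log T},\qquad
f(\hat x_T)-f^\star=\frac{1+o_{\mathbb P}(1)}{(\rho\log T)^2}.$$
Despite its conservative recommendation, CertEI systematically buys too little capacity. Normal noise with the same mean and variance would give regret $\widetilde O(T^{-1/3})$. Leave-one-out weights attain that rate on the queue itself.

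## 8 Summary

Within light-tailed location–scale models, the polynomial guarantees for CertEI with logarithmic replication extend exactly to symmetric noise. Otherwise, the first nonzero odd moment determines the regret, its leading constant and the required replication size. Leave-one-out weights remove the restriction.

The results are asymptotic, and our bound $C/\log b$ on the failure probability decreases slowly. For coefficients below $\Lambda_n$, we prove only the certificate inequality of Theorem 6.1(a), not an unconditional regret lower bound. For nonsmooth scales, our upper bound uses widened coefficients, and its bias term exceeds the lower bound by a factor $\sqrt{\bar\gamma_T}$.

## Appendix A. Proof of Lemma 4.1

Write $\|\cdot\|_r$ for the $L^r$ norm, and let $\bar U=b^{-1}\sum_i(Z_i^2-1)$. Then
$$S^2-1=\frac b{b-1}\Big(\bar U-\bar Z^2+\frac1b\Big).\tag{6}$$
The usual moment bounds for centered i.i.d. averages give, for each fixed $r\ge1$,
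$$\|\bar Z\|_r+\|S^2-1\|_r\le C_rb^{-1/2}.\tag{7}$$
We also have $0<w_u\le1/u_1$ and $|w_u(t)-1|\le|t-1|/u_1$. Thus $\mathbb Ew_u(S^2)\to1$ uniformly in $u$. Jensen's inequality gives $\mathbb Ew_u(S^2)\ge1/2$ for every $b$.

**Part (a).** Changing the signs of all $Z_i$ preserves their joint law and $S^2$, and changes the sign of $\bar Z$.

**Part (b).** For all $t\ge0$,
$$\Big|w_u(t)-\sum_{j=0}^{2p}(1-t)^j\Big|\le C|1-t|^{2p+1}.$$
For $t\ge u$, this holds because the difference equals $(1-t)^{2p+1}/t$. For $t<u$, the difference is bounded and $1-t\ge1-u_2$. Therefore, by (7),
$$\mathbb E[\bar Zw_u(S^2)]=\sum_{j=0}^{2p}(-1)^j\,\mathbb E[\bar Z(S^2-1)^j]+O(b^{-p-1}).\tag{8}$$

By (6), the $j$th expectation is a combination, with bounded coefficients, of the terms $b^{-l}\,\mathbb E[\bar Z^{2i+1}\bar U^r]$ with $i+r+l=j$. Expand the averages and partition the $2i+1+r$ factors into blocks that share a sample index. A partition with block sizes $n_1,\dots,n_t$ contributes
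$$b(b-1)\cdots(b-t+1)\,b^{-\sum_hn_h}=O\big(b^{-\sum_h(n_h-1)}\big)$$
times the product of its block expectations. A block of size one has expectation zero.

Some block contains an odd number $2i'+1$ of factors $Z$, together with $r'$ factors $Z^2-1$. Their product is an odd polynomial of degree $2(i'+r')+1$. Its expectation vanishes unless $i'+r'\ge p$. In that case, the size of the block minus one is $2i'+r'\ge p+i'$.

Every other block of a nonzero term adds at least one to $\sum_h(n_h-1)$. All contributions are therefore $O(b^{-p-1})$, except for the single-block term with $i=l=0$ and $r=j=p$. That term equals
$$b^{-p}\,\mathbb E[Z(Z^2-1)^p]=b^{-p}m_{2p+1}.$$
Its coefficient in (8) is $(-1)^p(b/(b-1))^p$, which proves (b).

**Part (c).** The weights $w_u(S^2)$ and $w_{u_2}(S^2)$ are bounded and agree when $S^2\ge u_2$. By Cauchy–Schwarz, the numerators of $F_b(u)$ and $F_b(u_2)$ differ by at most $C\sqrt{\pi_b}$. The denominators differ by at most $C\pi_b$ and are at least $1/2$. This gives the first claim.

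For the second claim, let $D=(Z_1-Z_2)^2/2$ and $m=\lfloor b/2\rfloor$. Following Hoeffding (1963), write $S^2$ as the average, over permutations of the sample, of a mean of $m$ independent copies of $D$. The inequalities of Markov and Jensen yield
$$\pi_b\le\vartheta^m,\qquad \vartheta=\inf_{\lambda>0}e^{\lambda u_2}\,\mathbb Ee^{-\lambda D}.$$
Since $\mathbb ED=1>u_2$, a small $\lambda$ shows that $\vartheta<1$. If $Z$ has no atoms, then $D>0$ almost surely. The choice $\lambda=1/u_2$ then gives $\vartheta\le e\,\mathbb Ee^{-D/u_2}\to0$ as $u_2\to0$. ∎

## Appendix B. Proof of Theorem 4.2

**Step 1: moments of one batch.** Expectations and $L^r$ norms for batch $q$ are conditional on the earlier batches and on $x_q$. Put
$$\bar w=b/s^2(x_q),\qquad u=v_0/s^2(x_q),\qquad G_q=W_q\big(\bar Y_q-f_b(x_q)\big),$$
and standardize:
$$\omega=W_q/\bar w=w_u(S^2),\qquad \zeta=G_q/\sqrt{\bar w}=\omega\sqrt b\,\big(\bar Z-F_b(u)\big).$$
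Lemma 4.1 gives $F_b=O(1/b)$. We also have $1/\omega\le1+S^2$ and $|\omega-1|\le|S^2-1|/u_1$. Using (7), Hölder's inequality and the definition of $F_b$, we obtain, for every fixed $r$,
$$0<W_q\le b/v_0,\quad \mathbb E\zeta=0,\quad \|1/\omega\|_r\le C_r,\quad
\|\omega-1\|_r+\|\zeta-\sqrt b\,\bar Z\|_r\le C_rb^{-1/2}.\tag{9}$$
The remaining steps use no other property of the weights and residuals.

Chebyshev's inequality gives $\mathbb P(\omega<1/2)\le C/b$. By Markov's inequality, more than $N/2$ batches have $\omega<1/2$ with probability at most $C/b$. This proves part (b).

**Step 2: reduction to a quadratic form.** Let $k_x=k(\cdot,x)$, and define on $\mathcal H$
$$V_n=I+\sum_{q\le n}W_q\,k_{x_q}\otimes k_{x_q},\qquad M_n=\sum_{q\le n}G_qk_{x_q},\qquad Q_n=\langle M_n,V_n^{-1}M_n\rangle.$$
The Woodbury identity gives $\mu_n=V_n^{-1}\sum_{q\le n}W_q\bar Y_qk_{x_q}$ and $\sigma_n^2(x)=\langle k_x,V_n^{-1}k_x\rangle$. With $\psi=V_n^{-1}k_x$, it follows that
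$$\sigma_n^2(x)=\|\psi\|_{\mathcal H}^2+\sum_{q\le n}W_q\psi^2(x_q),$$
$$\mu_n(x)-g(x)=\langle\psi,M_n\rangle+\sum_{q\le n}W_q\psi(x_q)(f_b-g)(x_q)-\langle\psi,g\rangle.$$
Apply Cauchy–Schwarz to each term and use $\sum_{q\le n}W_q\le nb/v_0$. This gives part (a) with $\sqrt{Q_n}$ in place of $\sqrt{2\theta\gamma_n}$.

Let $t_q=\sigma_{q-1}^2(x_q)$ and $\Gamma_n=\frac12\sum_{q\le n}\log(1+W_qt_q)$. The determinant chain rule and $W_q\le b/v_0$ give
$$\Gamma_n=\tfrac12\log\det\big(I+R_n^{-1/2}K_nR_n^{-1/2}\big)\le\gamma_n.$$
It remains to show that, with high probability, $Q_n\le2\theta\Gamma_n$ for all $n\le N$.

**Step 3: the recursion.** Let $e_q=\langle k_{x_q},V_{q-1}^{-1}M_{q-1}\rangle$. The Sherman–Morrison formula gives
$$Q_q-Q_{q-1}=\frac{2G_qe_q+G_q^2t_q-W_qe_q^2}{1+W_qt_q}.$$
The quantities
$$\ell=\bar wt_q,\qquad h=\frac{\ell}{1+\ell},\qquad y=\frac{\sqrt{\bar w}\,e_q}{\sqrt{1+\ell}}$$
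are determined before batch $q$ is observed. Also set
$$J=\frac{1+\ell}{1+\omega\ell}=\frac1{1+h(\omega-1)},\qquad z=\frac{\omega\ell}{1+\omega\ell}=hJ\omega\in(0,1).$$
In this notation,
$$Q_q-Q_{q-1}=J\big(2\sqrt{1-h}\,y\zeta+h\zeta^2-y^2\omega\big),\qquad
2(\Gamma_q-\Gamma_{q-1})=-\log(1-z)\ge z+\frac{z^2}2.\tag{10}$$

We have $J\le\max\{1,1/\omega\}$ and $J-1=-h(\omega-1)J$. Hence (9) gives $\|J-1\|_r\le C_rhb^{-1/2}$. Since $\mathbb E\zeta=0$ and $\mathbb E[b\bar Z^2]=1$, Hölder's inequality yields
$$|\mathbb E[J\zeta]|\le Chb^{-1/2},\qquad
\mathbb E[J\zeta^2],\ \mathbb E[J\zeta^2/\omega],\ \mathbb E[J\omega],\ \mathbb E[J^2\omega^2]=1+O(b^{-1/2}).\tag{11}$$
These estimates are uniform in $h$.

**Step 4: negative drift.** We construct variables $X_q$ such that
$$X_q\ge Q_q-Q_{q-1}-2\theta(\Gamma_q-\Gamma_{q-1}),\qquad \mathbb EX_q^2\le-C_0\,\mathbb EX_q,\tag{12}$$
where $C_0$ is a constant.

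Suppose first that $|y|\le4$. Set $X_q=Q_q-Q_{q-1}-\theta z-z^2/2$. The first part of (12) follows from (10) and $\theta\ge1$. For large $b$, (11) gives
$$\mathbb EX_q\le h\Big(\frac{C_1}{\sqrt b}-\frac{\theta-1}2\Big)-\frac{y^2}2-\frac{h^2}4,$$
with $C_1$ independent of $\theta$. Choose $K=2C_1$, and take $b$ large enough that $\theta\le2$. Then $\mathbb EX_q\le-(y^2+h^2)/4$. Each term of $X_q$ is $y$ or $h$ times a variable with bounded $L^2$ norm. Hence $\mathbb EX_q^2\le C(y^2+h^2)$, and (12) holds.

Suppose next that $|y|>4$. Since $2|y\zeta|\le2\zeta^2/\omega+y^2\omega/2$, the variable
$$X_q=J\big(2\zeta^2/\omega+\zeta^2-8\omega\big)$$
is at least $Q_q-Q_{q-1}$. By (11), its mean is $-5+O(b^{-1/2})$, and its second moment is bounded. Thus (12) holds in this case too.

**Step 5: the maximal inequality.** The inequality of Dubins and Savage (1965) states the following. If adapted variables $X_q$ have finite conditional means $\bar x_q$ and conditional variances $\varsigma_q^2$, then for all $\alpha,t>0$,
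$$\mathbb P\Big(\exists n:\ \sum_{q\le n}(X_q-\bar x_q)\ge t+\alpha\sum_{q\le n}\varsigma_q^2\Big)\le\frac1{1+\alpha t}.$$
By (12), $\bar x_q\le-\varsigma_q^2/C_0$. Apply the inequality from $q=2$ onward, with $\alpha=1/C_0$ and $t=\frac12\log b$. Outside an event of probability at most $C/\log b$,
$$\sum_{q=2}^nX_q<\tfrac12\log b\qquad\text{for all }n\le N.$$

For the first batch, $y=0$ and $\ell\ge bk_{\min}/V_\star$. Therefore
$$Q_1-2\theta\Gamma_1\le\frac{\zeta^2}\omega-\log(\omega\ell)\le\frac{\zeta^2+1}\omega+C-\log b.$$
By (9) and Markov's inequality, the right side is at most $-\frac12\log b$ outside an event of probability at most $C/\log b$. Adding the two bounds and using (12) gives $Q_n\le2\theta\Gamma_n$ for $1\le n\le N$. Finally, $Q_0=\Gamma_0=0$. ∎

## Appendix C. Proof of Corollary 4.3

For $0<t<1$, the Chernoff bound gives $\mathbb P(\chi^2_{b-1}\le t(b-1))\le(te^{1-t})^{(b-1)/2}$. Since $b\ge\rho\log T$, a sufficiently small fixed $t$ makes this less than $\delta/(4T)$ for large $T$. Hence $\kappa_T\le1/t$, and (1) gives $\Lambda_N\le C\sqrt{\bar\gamma_T}$.

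For each fixed $t>0$, the central limit theorem gives
$$\mathbb P\big(\chi^2_{b-1}\le b-1-t\sqrt{2(b-1)}\big)\to\Phi(-t)>0.$$
Because $\delta/(4N)\to0$, we eventually have $\kappa_T\ge1+t\sqrt{2/(b-1)}$. As $t$ is arbitrary, $\sqrt b\,(\sqrt{\kappa_T}-\sqrt\theta)\to\infty$. Using $2\log(2/\delta)\ge1$, we obtain, for large $T$ and all $n$,
$$\Lambda_n-B_f-\sqrt{2\theta\gamma_n}\ \ge\ \sqrt{\kappa_T}-\sqrt\theta\ \ge\ C'/\sqrt b.\tag{13}$$
The claim follows from (2) and Theorem 4.2(a). ∎

## Appendix D. Proof of Theorem 4.4

Lemma 4.1(b) gives $cb^{-p}\le|f_b-f|\le Cb^{-p}$ on $\mathcal X$ for large $T$. Theorem 4.2(a) with $g=f$, together with (13), proves (3).

For the converse, take
$$g=f+\frac{f_b(x_0)-f(x_0)}{k(x_0,x_0)}\,k_{x_0}.$$
This function has bounded norm and equals $f_b$ at the only sampled point. Theorem 4.2(a) gives $|f_b(x_0)-\mu_N(x_0)|\le C\sqrt{\bar\gamma_T}\,\sigma_N(x_0)$. Part (b) gives $\sigma_N^2(x_0)\le1/\sum_qW_q\le8V_\star/T$. The triangle inequality completes the proof. ∎

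## Appendix E. Proof of Lemma 5.1

The chain rule in Appendix B gives $\sum_{q\le N}\log(1+W_q\sigma^2_{q-1}(x_q))\le2\bar\gamma_T$. At least $N/2$ weights are at least $b/(2V_\star)$. Hence, for some $n<N$, the point $x=x_{n+1}$ satisfies
$$\log\Big(1+\frac{b\,\sigma_n^2(x)}{2V_\star}\Big)\le\frac{4\bar\gamma_T}N\le1.$$
Since $e^t-1\le2t$ on $[0,1]$ and $Nb\ge T/2$,
$$\sigma_n^2(x)\le32V_\star\bar\gamma_T/T.\tag{14}$$

Let $x'$ attain the minimum defining $\xi_n$, and put $r=(\mu_n(x)-\xi_n)/\sigma_n(x)$. Then $r\ge c_n\ge0$. Because $x$ maximizes EI, $\sigma_n(x)\tau(-r)\ge\sigma_n(x')\tau(-c_n)$. The representation
$$\tau(-r)=\phi(r)\int_0^\infty te^{-rt-t^2/2}\,dt$$
shows that $\tau(-r)/\tau(-c_n)\le e^{-(r^2-c_n^2)/2}$. Moreover, $I\preceq V_n\preceq(1+T/v_0)I$, so $k_{\min}/(1+T/v_0)\le\sigma_n^2\le1$ everywhere. Using (1), we conclude that
$$r^2\le c_n^2+\log\frac{1+T/v_0}{k_{\min}}\le L^2+C\bar\gamma_T.$$

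The band and $c_n\ge\lambda_n$ imply $\xi_n\le\min g$. Therefore $g(x)\le\min g+(r+L)\sigma_n(x)$. The terminal rule gives
$$g(\hat x_T)\le\mu_N(\hat x_T)+d_T\sigma_N(\hat x_T)\le\mu_N(x)+d_T\sigma_N(x)\le g(x)+2L\sigma_n(x),$$
where the last step uses $\sigma_N\le\sigma_n$. Combining these bounds with (14) proves the lemma. ∎

## Appendix F. Proof of Theorem 6.1

On $[\sqrt{v_\star},\sqrt{V_\star}]$, define $\Psi_b(t)=tF_b(v_0/t^2)/a_T$. This function is continuous by dominated convergence. By Lemma 4.1(b), it converges uniformly to the identity. For large $T$, we therefore have
$$\Psi_b(\sqrt{v_\star})<\min s_0,\qquad \Psi_b(\sqrt{V_\star})>\max s_0.$$
Let $s_T(x)$ be the smallest solution of $\Psi_b(t)=s_0(x)$. It is a nondecreasing function of $s_0(x)$ and hence is measurable. Also, $\|s_T-s_0\|_\infty\le\sup_t|\Psi_b(t)-t|\to0$.

With this scale, $f_b=f+a_Ts_0=-f$. For large $T$ we have $\|f\|_{\mathcal H}\le B_f$, so $g=-f$ satisfies (2). By Corollary 4.3, the band covers $g$ with high probability. For every $x$,
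$$\big(f(x)-f^\star\big)+\big(g(x)-\min g\big)=\max f-\min f=\Delta_T/2.$$
On the coverage event, $g(x)-\min g\le U_T(x)$, which proves (a). Lemma 5.1 with $\lambda_n=\Lambda_n$ proves (b). ∎

## Appendix G. Proofs of Theorems 6.2 and 6.3

Let $a=F_b(u_2)$, so that $a/a_T\to1$. For any $f$ with $\|f\|_{\mathcal H}\le B_f$, put $g=f+as_0$. Then $\|g\|_{\mathcal H}\le B_f+C/b$. Lemma 4.1(c) and (5) give $\|f_b-g\|_\infty\le C/T$. Thus (2) holds, and (4) gives, with high probability,
$$g(\hat x_T)\le\min g+C\varepsilon_T.\tag{15}$$

**Proof of Theorem 6.2.** Comparing $\hat x_T$ with a minimizer of $f$ in (15) yields
$$f(\hat x_T)-f^\star\le|a|(\max s_0-\min s_0)+C\varepsilon_T.$$
This proves the upper bound.

For the lower bound, take $f=-(1-\eta/2)as_0$, whose norm is at most $B_f$ for large $T$. Then $g=\eta as_0/2$, and (15) gives $as_0(\hat x_T)\le\min(as_0)+2C\varepsilon_T/\eta$. Hence
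$$f(\hat x_T)-f^\star=(1-\eta/2)\big(\max(as_0)-as_0(\hat x_T)\big)\ge(1-\eta/2)|a|(\max s_0-\min s_0)-2C\varepsilon_T/\eta.$$
The result follows from $a/a_T\to1$. ∎

**Proof of Theorem 6.3.** Work on the event (15), and note that $\varepsilon_T=o(a^2)$. The preceding upper bound gives $f(\hat x_T)-f^\star=O(|a|)$. By compactness and uniqueness of the minimizer, $y=\hat x_T-x^\star$ tends to zero uniformly on this event. With $v=\nabla s_0(x^\star)$, Taylor's theorem gives
$$g(\hat x_T)-g(x^\star)=\tfrac12y^\top Ay+av^\top y+o(|y|^2+a^2).$$
The point $x^\star-aA^{-1}v$ lies in $\mathcal X$ for large $T$. Evaluating $g$ there shows that
$$\min g-g(x^\star)\le-\tfrac12a^2v^\top A^{-1}v+o(a^2).$$
Substituting both displays into (15) and completing the square gives
$$(y+aA^{-1}v)^\top A\,(y+aA^{-1}v)=o(|y|^2+a^2).$$
Since $A$ is positive definite, this implies first that $y=O(|a|)$ and then that $y=-aA^{-1}v+o(|a|)$. Both limits follow from $b^pa\to(-1)^pm_{2p+1}$ and the Taylor expansion of $f$. ∎

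## Appendix H. Proof of Corollary 6.4

For (a), symmetry is sufficient by Corollary 5.2. If $p<\infty$, then $\Delta_T=\Theta((\log T)^{-p})$ and $\varepsilon_T=o(\Delta_T)$. Theorem 6.1(b) then gives regret at least $\Delta_T/4$ with high probability.

For (b), Theorem 6.2 with $\eta=1/2$ places the worst-case regret between $\Delta_T/2-C\varepsilon_T$ and $3\Delta_T/2+C\varepsilon_T$. It is therefore $O(\varepsilon_T)$ exactly when $b^{-p}=O(\varepsilon_T)$. ∎

## Appendix I. Proof of Theorem 6.5

It suffices to verify (9) with $W_q'$ and $G_q'=W_q'(\bar Y_q'-f(x_q))$. Let $S^2_{-i}$ be the sample variance of the standardized noises with $Z_i$ omitted. Put $\omega_i=w_u(S^2_{-i})$ and $\omega=w_u(S^2)$. The new standardized variables are
$$\omega'=\frac1b\sum_i\omega_i,\qquad \zeta'=\frac1{\sqrt b}\sum_i\omega_iZ_i.$$
Clearly $0<W_q'\le b/v_0$. Since $\omega_i$ and $Z_i$ are independent, $\mathbb E\zeta'=0$. Convexity gives $1/\omega'\le b^{-1}\sum_i(1+S^2_{-i})$, so $\|1/\omega'\|_r\le C_r$.

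The identity
$$(b-2)S^2_{-i}=(b-1)S^2-\frac b{b-1}(Z_i-\bar Z)^2$$
gives $\|S^2_{-i}-S^2\|_r\le C_r/b$. The function $w_u$ is $u_1^{-2}$-Lipschitz, so $\|\omega_i-\omega\|_r\le C_r/b$. By the inequalities of Minkowski and Hölder,
$$\|\omega'-\omega\|_r\le C_r/b,\qquad \|\zeta'-\omega\sqrt b\,\bar Z\|_r\le C_rb^{-1/2}.$$
Together with (7) and $\|\omega-1\|_r\le C_rb^{-1/2}$, these bounds prove (9). The arguments of Appendices B, C and E now apply with $f$ in place of $f_b$, and the choice $g=f$ gives the regret bound. ∎
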